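\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newcommand{\bo}{\mathbf}
\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HL}{\hat{\bs\mu}_{\mathrm{HL}}}
\newcommand{\pe}{p_{\mathrm{eff}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The Optimal Dimension-Free Representation of the\\ Spatial Hodges-Lehmann Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a $p$-variate sample of size $n$, the spatial Hodges-Lehmann (HL) estimator is the spatial median of the pairwise averages. M\"ott\"onen, Nordhausen, Oja and Radojicic showed that, as $n,p\to\infty$, the normalized estimator equals the normalized spatial signed-rank statistic up to $o_{\IP}(1)$, provided the distribution is spherical and four inverse moments are bounded. We prove a finite-sample representation for every symmetric distribution without atoms, in every dimension and with no moment condition. Its expected error is at most an absolute constant times $n^{-3/8}$, and the exponent $3/8$ cannot be improved. For elliptical distributions of large effective rank the normalization can be replaced by a scalar computed from the data. We also give necessary and sufficient conditions for the original representation. Under sphericity they reduce to a Lindeberg condition on the first inverse moment.
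\end{abstract}

\section{Introduction}

Let $\bo y_1,\ldots,\bo y_n$ be $p$-variate observations with Walsh averages $\bo z_{i,j}=(\bo y_i+\bo y_j)/2$. The spatial version $\HL$ of the estimator of \citet{HL1963} is a minimizer of $\sum_{i<j}\|\bo z_{i,j}-\bs\mu\|$, where $\|\cdot\|$ is the Euclidean norm. Its companion test is based on the spatial signed-rank statistic
\[
\bo q_n=\binom n2^{-1}\sum_{i<j}\bo u(\bo z_{i,j}),
\]
where $\bo u(\bo z)=\bo z/\|\bo z\|$ and $\bo u(\bo 0)=\bo 0$. See \citet{Chaudhuri1992} and \citet{MO1995}. The distribution theory of $\HL$ rests on Bahadur representations, which compare it with the $U$-statistic $\bo q_n$.

For a fixed distribution in a fixed dimension, such representations were given by \citet{Chaudhuri1992} and \citet{Bose1998}. In the univariate case, \citet{Arcones1996} showed that the size of the remainder is governed by a local variance of the underlying $U$-process, and \citet{Fan2022} obtained finite-sample bounds under conditions on the density. In growing dimension most work concerns the spatial median. See \citet{Zou2014}, \citet{Cheng2019}, \citet{Li2022}, \citet{Cheng2026}, \citet{Zhao2026} and the monograph of \citet{Feng2026}. These expansions rely on inverse moments of the distance from the center. For the spatial HL-estimator, the only high-dimensional representation we know is Theorem~10 of \citet{MNOR2023}. It assumes sphericity and four inverse moments, and it gives no rate.

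\bigskip

We improve that theorem in three ways. First, we obtain a representation for all symmetric distributions without atoms and for all $n$ and $p$. The estimator enters it through the gradient of the population objective function or, in the elliptical case, through an observable scalar multiple. Second, we show that the worst-case remainder is exactly of order $n^{-3/8}$ in each dimension $p\ge2$. Third, we determine when the original linear representation holds, and at what rate.

Two related dimension-free results are the deviation bounds of \citet{Minsker2023} for the spatial median and the uniform consistency of the empirical spatial distribution function proved by \citet{Gnettner2026}. Our Lemma~\ref{lem:global} is a localized $U$-statistic counterpart of the latter.

Section~\ref{sec:review} fixes the notation and recalls the known result. Section~\ref{sec:sym} contains the main theorem. Section~\ref{sec:ell} treats elliptical distributions and optimality, and Section~\ref{sec:lin} treats linear representations. All proofs are collected in the Appendix.

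\section{Review of the spatial HL-estimator in high dimension}\label{sec:review}

Let $\bo y_1,\bo y_2,\ldots$ be independent with distribution $F$ on $\R^p$, let $n\ge2$, and let $\HL$ be any measurable choice of the minimizer. In asymptotic statements $n\to\infty$, and $p$ and $F$ may depend on $n$ in any way. The letter $C$ denotes absolute constants, whose value may change from line to line. We write
\[
N=\binom n2,\qquad \bo z=\bo z_{1,2},\qquad r=\|\bo z\|,\qquad \bo u=\bo u(\bo z).
\]
If $F$ has no atoms, then neither has $\bo z$, and the convex function $d(\bs\mu)=\E\{\|\bo z-\bs\mu\|-\|\bo z\|\}$ has gradient
\[
\bo m(\bs\mu)=\E\{\bo u(\bs\mu-\bo z)\}.
\]
No moments are needed for this. When $a_p=\E(r^{-1})$ is finite, we also put
\[
w=\frac1{a_pr},\qquad \bo K=\E(w\,\bo u\bo u^\top),\qquad \bo A=a_p(\bo I_p-\bo K).
\]
Then $\E(w)=\tr(\bo K)=1$, and $\bo A$ is the Hessian of $d$ at the origin. Any condition on $w$ is understood to include $a_p<\infty$. Finally, $\bo B=\E\{\bo u(\bo z_{1,2})\bo u(\bo z_{1,3})^\top\}$.

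Theorem~10 of \citet{MNOR2023} states that
\begin{equation}\label{eq:old}
\bs\Delta_n:=a_p\sqrt n\,\HL-\sqrt n\,\bo q_n=o_{\IP}(1)\qquad\text{as } n,p\to\infty .
\end{equation}
Their Assumption~3 requires $\E(r^{-4})$ and $\E(w^4)$ to be bounded and $\lambda_{\max}(\mathrm{Cov}(\bo u))$ to be bounded away from one. The statement refers to symmetric $F$, but sphericity is assumed just before it and is used in the proof. Section~\ref{sec:lin} shows that central symmetry would not be enough.

\section{Symmetric case}\label{sec:sym}

Our main result needs only the following assumption.

\begin{assumption}\label{as:sym}
(a) The vectors $\bo y_1$ and $-\bo y_1$ have the same distribution. (b) $F$ has no atoms.
\end{assumption}

Under (a), an atom of $F$ gives $\IP(r=0)>0$, so (b) already follows from $a_p<\infty$. Part (b) cannot be omitted. For an equal mixture of a standard normal distribution and the point mass at the origin, $\HL=\bo 0$ with probability tending to one, while $\sqrt n\,\bo q_n$ does not tend to zero.

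\begin{theorem}\label{th:main}
Let $F$ satisfy Assumption~\ref{as:sym}. Then, for all $n\ge2$ and $p\ge1$,
\[
\sqrt n\,\bo m(\HL)=\sqrt n\,\bo q_n+\bo R_n,\qquad\text{where}\quad \E\|\bo R_n\|\le Cn^{-3/8}.
\]
If in addition $\E(w^{4/3})=O(1)$, then $\|\bo R_n\|=O_{\IP}(n^{-1/2})$.
\end{theorem}

The leading term never degenerates: by Lemma~\ref{lem:q}, $\IP(\sqrt n\|\bo q_n\|\ge1/2)\ge3/16$ under Assumption~\ref{as:sym}. The distribution may be singular, arbitrarily anisotropic and arbitrarily concentrated near its center. In particular the Hessian $\bo A$ need not exist, which is why $\bo m(\HL)$ takes the place of $\bo A\HL$.

Symmetry is used through the fact that $\bo z$ is distributed as $(\bo y_1-\bo y_2)/2$. This makes its characteristic function nonnegative, which replaces an eigenvalue condition. It also bounds the probability that two Walsh averages with a common index are both small, which produces the exponent $3/8$.

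\section{Elliptical case and optimality}\label{sec:ell}

Assume now that $\bo y_1=\bs\Sigma^{1/2}\bo x$, where $\bo x$ is spherically distributed about the origin and $\bs\Sigma\ne\bo 0$ is nonnegative definite. The effective rank is $\pe=\tr(\bs\Sigma)/\lambda_{\max}(\bs\Sigma)$, and it equals $p$ under sphericity. We replace the possibly infinite constant $a_p$ by the statistic
\[
\hat a=\binom n2^{-1}\sum_{i<j}\big(\|\bo z_{i,j}\|^2+\|\HL\|^2\big)^{-1/2}.
\]
Like $\bo q_n$, it is computed from the data centered at the hypothesized location.

\begin{theorem}\label{th:ell}
There is an absolute constant $p_0$ such that, for all $n\ge2$ and every elliptical $F$ without atoms and with $\pe\ge p_0$,
\[
\E\big\|\hat a\sqrt n\,\HL-\sqrt n\,\bo q_n\big\|\le C\big(n^{-3/8}+\pe^{-1}\big).
\]
If in addition $\E(w^{4/3})=O(1)$, then the norm on the left is $O_{\IP}(n^{-1/2}+\pe^{-1})$.
\end{theorem}

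With $\hat a$ in place of $a_p$, the representation \eqref{eq:old} is therefore true for every radial distribution without an atom at zero, whenever $n,\pe\to\infty$. No other scalar, deterministic or random, gives a better uniform rate in $n$.

\begin{theorem}\label{th:lower}
Let $n\ge2200$, $p\ge2$ and $\eta=n^{-1/4}/5$. For all sufficiently small $s>0$, a sample from
\[
F=(1-\eta)N_p(\bo 0,\bo I_p)+\eta N_p(\bo 0,s^2\bo I_p)
\]
satisfies
\[
\IP\Big(\inf_{a\in\R}\big\|a\sqrt n\,\HL-\sqrt n\,\bo q_n\big\|\ge\frac{n^{-3/8}}{200}\Big)\ge\frac1{200}.
\]
\end{theorem}

For spherical $F$ the vector $\bo m(\bs\mu)$ is a multiple of $\bs\mu$. Hence Theorems~\ref{th:main} and~\ref{th:lower} give
\[
\sup_F\E\|\bo R_n\|\asymp n^{-3/8}\qquad\text{uniformly in }p\ge2,
\]
whether the supremum runs over all $F$ satisfying Assumption~\ref{as:sym} or only over scale mixtures of two spherical normal distributions.

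Informally, a fraction $\eta$ of observations very near the center produces a fraction $\eta^2$ of very small Walsh averages. If $\eta^2$ is below $n^{-1/2}$, the estimator stays away from them and does not react to their directions. These directions nevertheless contribute a term of order $\eta^{3/2}$ to $\sqrt n\,\bo q_n$.

\section{Linear representations}\label{sec:lin}

We next ask when $\bo m(\HL)$ can be replaced by $\bo A\HL$ or by $a_p\HL$.

\begin{assumption}\label{as:lin}
(a) $F$ has no atoms, $\E(\bo u)=\bo 0$ and $a_p<\infty$. (b) $\limsup_n\lambda_{\max}(\bo K)<1$.
\end{assumption}

Under Assumption~\ref{as:sym}, part (b) is automatic when $w$ is uniformly integrable, by Lemma~\ref{lem:sym}(c). This covers the setting of \citet{MNOR2023}. For $k=1,2$, define
\[
\ell_{k,n}=\E\big[w\min\{1,(w/\sqrt n)^k\}\big],\qquad \tau_n=\{\tr(\bo K\bo B\bo K)\}^{1/2}.
\]
Since $\E(w)=1$, we have $\ell_{2,n}\le\ell_{1,n}\le\ell_{2,n}^{1/2}$. Both tend to zero exactly when the Lindeberg condition
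\begin{equation}\label{eq:lind}
\E\big(w\,1\{w>\varepsilon\sqrt n\}\big)\to0\qquad\text{for every }\varepsilon>0
\end{equation}
holds. The first result does not require symmetry.

\begin{theorem}\label{th:lin}
Under Assumption~\ref{as:lin} and \eqref{eq:lind}, $a_p\sqrt n\|\HL\|=O_{\IP}(1)$ and
\[
\big\|\sqrt n\,\bo A\HL-\sqrt n\,\bo q_n\big\|=O_{\IP}(\ell_{1,n}).
\]
In particular, the remainder is $O_{\IP}(n^{-(k-1)/2})$ if $\E(w^k)=O(1)$ for some $1<k\le2$.
\end{theorem}

Under symmetry we can characterize \eqref{eq:old}, together with each rate down to $n^{-3/8}$.

\begin{theorem}\label{th:iff}
Let Assumptions~\ref{as:sym} and~\ref{as:lin} hold, and let $\delta_n\to0$ with $\delta_n\ge n^{-3/8}$. Then
\[
\|\bs\Delta_n\|=O_{\IP}(\delta_n)\quad\text{if and only if}\quad \ell_{2,n}+\tau_n=O(\delta_n).
\]
Consequently, $\|\bs\Delta_n\|=o_{\IP}(1)$ if and only if \eqref{eq:lind} holds and $\tau_n\to0$.
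\end{theorem}

For elliptical $F$ with $a_p<\infty$ and $\pe\to\infty$, Lemma~\ref{lem:ell} gives $\tau_n\le\lambda_{\max}(\bo K)\to0$. In this case, and so for spherical $F$ with $p\to\infty$, condition \eqref{eq:lind} alone is necessary and sufficient for \eqref{eq:old}. For general symmetric $F$ the condition on $\tau_n$ matters. A five-variate standard normal distribution embedded in $\R^p$ satisfies Assumption~3 of \citet{MNOR2023}, but $\tau_n$ is a positive constant and \eqref{eq:old} fails.

To compare the conditions, let $\bo y_1=G^{1/2}\bo x$, where $\bo x\sim N_p(\bo 0,\bo I_p)$ and $G$ is an independent gamma variable with fixed shape $\alpha$. Then $r^2$ is proportional to the product of a $\chi^2_p$ variable and an independent gamma variable with shape $2\alpha$. As $p\to\infty$, four inverse moments exist only for $\alpha>1$, which excludes the multivariate Laplace distribution ($\alpha=1$). Theorem~\ref{th:iff} gives \eqref{eq:old} for $\alpha>1/4$, which is the whole range where $a_p$ is finite. Theorem~\ref{th:ell} applies to every $\alpha>0$, and its remainder is $O_{\IP}(n^{-1/2}+p^{-1})$ for $\alpha>1/3$.

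\section{Conclusion}

Symmetry and the absence of atoms suffice to tie the spatial HL-estimator to the spatial signed-rank statistic in any dimension, with a worst-case error of exact order $n^{-3/8}$. Inverse moments are needed only for a faster rate or for the linearization at the origin. All bounds here are in the Euclidean norm. We have not considered maximum-norm expansions, and our result for asymmetric distributions still uses condition \eqref{eq:lind}.

\appendix
\renewcommand{\thelemma}{A.\arabic{lemma}}
\section*{Appendix A: Proofs and auxiliary results}

Throughout the Appendix, $F$ has no atoms, and $|X|_2=\{\E(X^2)\}^{1/2}$. For a bounded Borel function $f$ on $\R^p$ with values in a Euclidean space, put
\[
G_nf=\sqrt n\Big\{N^{-1}\sum_{i<j}f(\bo z_{i,j})-\E f(\bo z)\Big\},\qquad \tilde f(\bo y)=\E f\Big(\frac{\bo y+\bo y_2}2\Big).
\]
The decomposition of \citet{Hoeffding1948}, applied to each coordinate, gives $G_nf=L_nf+D_nf$ with uncorrelated terms, where
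\begin{equation}\label{eq:hoeff}
L_nf=\frac2{\sqrt n}\sum_{i=1}^n\{\tilde f(\bo y_i)-\E f(\bo z)\},\qquad \E\|D_nf\|^2\le\frac nN\E\|f(\bo z)\|^2\le\frac4n\E\|f(\bo z)\|^2 .
\end{equation}
For $h:\R^p\to[0,1]$, let
\[
V(h)=\E\{h(\bo z_{1,2})h(\bo z_{1,3})\}=\E\{\tilde h(\bo y_1)^2\},\qquad \sigma_n(h)=\{V(h)+n^{-1}\}^{1/2}.
\]
Then $\{\E h(\bo z)\}^2\le V(h)\le\E\{h(\bo z)^2\}$, and \eqref{eq:hoeff} implies
\begin{equation}\label{eq:var}
\E\|G_nf\|^2\le4\sigma_n(h)^2\qquad\text{whenever }\|f\|\le h .
\end{equation}
We write $\epsilon_1,\epsilon_2,\ldots$ for independent uniform random signs, independent of everything else.

\begin{lemma}\label{lem:mono}
Let $f_x:\R^p\to[0,1]$, $x\in\R$, be Borel functions that are pointwise nondecreasing and right-continuous in $x$, with limits $f_{-\infty}=0$ and $f_\infty=h$. If $x\mapsto\E f_x(\bo z)$ is continuous, then
\[
\big|\sup_x|G_nf_x|\big|_2\le C\sigma_n(h).
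\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:mono}]
Construct iid pairs $(\bo y_i,X_i)$ such that, given $\bo y_i$, the variable $X_i$ has distribution function $x\mapsto\tilde f_x(\bo y_i)/\tilde h(\bo y_i)$. Set $X_i=0$ if the denominator vanishes. Then $\tilde f_x(\bo y_i)$ is the conditional mean of $\tilde h(\bo y_i)1\{X_i\le x\}$ given the sample. Jensen's inequality and symmetrization give
\[
\E\sup_x|L_nf_x|^2\le\frac{16}n\,\E\sup_x\Big|\sum_i\epsilon_i\tilde h(\bo y_i)1\{X_i\le x\}\Big|^2\le64V(h).
\]
The last step is Doob's inequality, applied conditionally on the pairs after sorting them by $X_i$.

Let $\bar h=\E h(\bo z)$, which we may assume to be positive, and let $J=\lceil\sqrt n\rceil$. Choose $-\infty=x_0<\cdots<x_J=\infty$ with $\E f_{x_j}(\bo z)=j\bar h/J$. By monotonicity,
\[
\sup_x|G_nf_x|\le\max_j|G_nf_{x_j}|+\sqrt n\,\bar h/J\le\sup_x|L_nf_x|+\max_j|D_nf_{x_j}|+\bar h .
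\]
By \eqref{eq:hoeff}, $\E\max_j|D_nf_{x_j}|^2\le4J\bar h/n\le8\bar h/\sqrt n\le4\bar h^2+4/n$. Since $\bar h^2\le V(h)$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:global}
For every Borel set $S\subset\R^p$,
\[
\Big|\sup_{\bs\mu\in\R^p}\big\|G_n\{\bo u(\bs\mu-\cdot)1_S\}\big\|\Big|_2\le C\sigma_n(1_S).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:global}]
Let $\bo g\sim N_p(\bo 0,\bo I_p)$ be independent of the sample. We use the classical identity $\bo u(\bo x)=\sqrt{\pi/2}\,\E_{\bo g}\{\bo g\sign(\bo g^\top\bo x)\}$ and Bessel's inequality $\|\E_{\bo g}\{\bo g\varphi(\bo g)\}\|^2\le\E_{\bo g}\{\varphi(\bo g)^2\}$. Together they give
\[
\sup_{\bs\mu}\big\|G_n\{\bo u(\bs\mu-\cdot)1_S\}\big\|^2\le\frac\pi2\,\E_{\bo g}\sup_{x\in\R}\big|G_n\{\sign(x-\bo g^\top\cdot)1_S\}\big|^2 .
\]
Put $f_x(\bo z)=1\{\bo g^\top\bo z\le x\}1_S(\bo z)$. The function on the right equals $f_x+f_{x-}-f_\infty$, so the supremum of its $|G_n|$ is at most $3\sup_x|G_nf_x|$. If $\bo z'$ is an independent copy of $\bo z$, then $\IP(\bo g^\top\bo z=\bo g^\top\bo z')=\IP(\bo z=\bo z')=0$. Hence $\bo g^\top\bo z$ has no atoms for almost every fixed $\bo g$. Apply Lemma~\ref{lem:mono} for each such $\bo g$ and integrate.
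\end{proof}

For $0<t\le\infty$, let $h_t(\bo z)=\min(1,t/\|\bo z\|)$. For $s\ge0$, let $\kappa_s(\bo z)=s(s^2+\|\bo z\|^2)^{-1/2}$, with $\kappa_s(\bo 0)=0$. Define the nondecreasing random function
\[
\omega_n(t)=\sup_{\|\bs\mu\|\le t}\big\|G_n\{\bo u(\bs\mu-\cdot)+\bo u(\cdot)\}\big\|+\sup_{0\le s\le t}|G_n\kappa_s| .
\]

\begin{lemma}\label{lem:osc}
For $0<t\le\infty$, $|\omega_n(t)|_2\le C\sigma_n(h_t)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:osc}]
For the second supremum, use Lemma~\ref{lem:mono} with $f_x=\kappa_{\min(x_+,t)}\le h_t$. For the first, let $S=\{\bo z:\|\bo z\|\le6t\}$. Since $1_S\le6h_t$, Lemma~\ref{lem:global} bounds the part of the kernel supported on $S$. This settles the case $t=\infty$.

Now let $t<\infty$, $\bo z\notin S$ and $\|\bs\mu\|\le t$. Write $h=h_t(\bo z)=t/r<1/6$, and define vectors in $\R^{p+1}$ by
\[
\bs\alpha=\sqrt2\,(2h\bo u^\top,-h^2)^\top,\qquad \bs\beta=2^{-1/2}(\bs\mu^\top/t,\|\bs\mu\|^2/t^2)^\top .
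\]
The first does not depend on $\bs\mu$, and the second does not depend on $\bo z$. We have $\|\bs\alpha\|\le3h\le1/2$, $\|\bs\beta\|\le1$ and $\|\bo z-\bs\mu\|^2=r^2(1-\bs\alpha^\top\bs\beta)$. Write $(1-x)^{-1/2}=\sum_{k\ge0}c_kx^k$, where $0<c_k\le c_0=1$. Then
\[
\bo u(\bs\mu-\bo z)+\bo u=\frac{\bs\mu}t\sum_{k\ge0}c_kh(\bs\alpha^\top\bs\beta)^k-\sum_{k\ge1}c_k\bo u(\bs\alpha^\top\bs\beta)^k ,
\]
and both series converge uniformly. Since $(\bs\alpha^\top\bs\beta)^k$ is the inner product of the tensor powers $\bs\alpha^{\otimes k}$ and $\bs\beta^{\otimes k}$, the part of the kernel supported on $S^c$ contributes at most
\[
\sum_{k\ge0}\big\|G_n(h\,\bs\alpha^{\otimes k}1_{S^c})\big\|+\sum_{k\ge1}\big\|G_n(\bo u\otimes\bs\alpha^{\otimes k}1_{S^c})\big\|
\]
to the supremum. Each kernel with index $k$ has Euclidean norm at most $6\cdot2^{-k}h_t$. Apply \eqref{eq:var} and sum over $k$.
\end{proof}

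We record two consequences. The Walsh averages are almost surely distinct, so the subgradient condition for a minimum gives $\|N^{-1}\sum_{i<j}\bo u(\HL-\bo z_{i,j})\|\le1/N$. Lemma~\ref{lem:global} with $S=\R^p$ then yields
\begin{equation}\label{eq:gamma}
|\Gamma_n|_2\le C,\qquad\text{where }\Gamma_n=\sqrt n\|\bo m(\HL)\| .
\end{equation}
If $\E(\bo u)=\bo 0$, then
\[
G_n\{\bo u(\bs\mu-\cdot)+\bo u(\cdot)\}=\sqrt n\Big\{N^{-1}\sum_{i<j}\bo u(\bs\mu-\bo z_{i,j})-\bo m(\bs\mu)+\bo q_n\Big\}.
\]
Hence $\bo R_n=\sqrt n\{\bo m(\HL)-\bo q_n\}$ satisfies
\begin{equation}\label{eq:basic}
\|\bo R_n\|\le\omega_n(\|\HL\|)+4n^{-3/2}.
\end{equation}

The next lemma is deterministic. Bounds of the type (B1) are standard; see \citet{MNO2010}.

\begin{lemma}\label{lem:point}
Let $\bo z=r\bo u$ and $\bs\mu=t\bo v$, where $r,t>0$ and $\bo u,\bo v$ are unit vectors. Put $b=t/r$, $\gamma=\bo u^\top\bo v$, $\rho=(r^2+t^2)^{1/2}$ and $\bs\psi=\{\bo u(\bs\mu+\bo z)+\bo u(\bs\mu-\bo z)\}/2$. Then

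\medskip
\begin{tabular}{ll}
(B1) & $\|\bo u(\bs\mu-\bo z)+\bo u-r^{-1}(\bo I_p-\bo u\bo u^\top)\bs\mu\|\le Cb\min(1,b)$,\\
(B2) & $\|\bs\psi-r^{-1}(\bo I_p-\bo u\bo u^\top)\bs\mu\|\le Cb\min(1,b^2)$,\\
(B3) & $b\min(1,b^2)\le4(b-\bo v^\top\bs\psi)+b\gamma^2$,\\
(B4) & $|\bo e^\top(\bs\psi-\bs\mu/\rho)|\le C(t/\rho)\{\gamma^2+(\bo e^\top\bo u)^2\}$ for every unit vector $\bo e$.
\end{tabular}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:point}]
For (B1) and (B2) we may take $r=1$ and work in a plane containing $\bo z$ and $\bs\mu$. If $b\le1/2$, use Taylor's formula. The second and third derivatives of $\bo u(\cdot)$ are bounded on the planar annulus $1/2\le\|\bo x\|\le3/2$, and the even terms cancel in $\bs\psi=\{\bo u(\bo z+\bs\mu)-\bo u(\bo z-\bs\mu)\}/2$. If $b>1/2$, both left sides are at most $2+b$.

For (B3) we use the inequality $(\|\bo x\|+\|\bo x'\|)\|\bo u(\bo x)-\bo u(\bo x')\|\le2\|\bo x-\bo x'\|$, which holds in inner product spaces \citep{DW1964}. The numbers $\|\bo z\pm\bs\mu\|$ are the norms of the planar vectors $(r\pm t\gamma,t\sqrt{1-\gamma^2})$, so their sum is at least $2\{r^2+t^2(1-\gamma^2)\}^{1/2}$. Therefore $\|\bs\psi\|\le b\{1+b^2(1-\gamma^2)\}^{-1/2}$. Since $1-(1+x)^{-1/2}\ge\min(1,x)/4$ for $x\ge0$, we get
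\[
4(b-\bo v^\top\bs\psi)\ge b(1-\gamma^2)\min(1,b^2),
\]
which implies (B3).

For (B4), let $x=2rt\gamma/\rho^2$. Then $\|\bs\mu\pm\bo z\|^2=\rho^2(1\pm x)$ and $|x|\le|\gamma|\min(1,2t/\rho)$. If $|x|\le1/2$, then
\[
\bs\psi-\frac{\bs\mu}\rho=\frac{\bs\mu}\rho\Big\{\frac{(1+x)^{-1/2}+(1-x)^{-1/2}}2-1\Big\}+\frac{\bo z}\rho\,\frac{(1+x)^{-1/2}-(1-x)^{-1/2}}2 .
\]
The two scalar factors are bounded by $Cx^2$ and $C|x|$. The left side of (B4) is thus at most $C(t/\rho)(\gamma^2+|\gamma||\bo e^\top\bo u|)$, which suffices. If $|x|>1/2$, then $(t/\rho)\gamma^2\ge1/16$, while the left side is at most $2$.
\end{proof}

Under symmetry, $\bo m(\bs\mu)=\E(\bs\psi)$. Put $H(s)=\IP(r\le s)$ and
\[
\Lambda(t)=\sup_{s>0}\min(1,t/s)H(s)=\sup_{s\ge t}\frac tsH(s),\qquad t>0 .
\]
The function $\Lambda$ is nondecreasing and $\Lambda(t)/t$ is nonincreasing, so $\Lambda$ is continuous. Since $H(t)\le\Lambda(t)\le\max\{H(\sqrt t),\sqrt t\}$ and $\Lambda\le1$, its limits at $0$ and $\infty$ are $0$ and $1$.

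\begin{lemma}\label{lem:sym}
Let Assumption~\ref{as:sym} hold, and let $\|\bs\mu\|=t>0$. Then
\begin{itemize}
\item[(a)] $\|\bo m(\bs\mu)\|\ge\Lambda(t)/9$;
\item[(b)] $V(h_t)\le12\Lambda(t)^{3/2}$ and $V(h_t)\le8t^2\{\E(r^{-4/3})\}^{3/2}$;
\item[(c)] if $a_p<\infty$, then $\bs\mu^\top\bo m(\bs\mu)\le\bs\mu^\top\bo A\bs\mu$ and $1-\lambda_{\max}(\bo K)\ge\IP(w\ge1/2)/8$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:sym}]
(a) Convexity, symmetry and the triangle inequality give
\begin{equation}\label{eq:dlow}
\bs\mu^\top\bo m(\bs\mu)\ge d(\bs\mu)=\E\Big\{\frac{\|\bo z+\bs\mu\|+\|\bo z-\bs\mu\|}2-r\Big\}\ge\E(t-r)_+ .
\end{equation}
We use the formula behind energy statistics, $\|\bo x\|=\int(1-\cos\bs\xi^\top\bo x)\,\nu(d\bs\xi)$, where $\nu(d\bs\xi)$ is a positive multiple of $\|\bs\xi\|^{-p-1}d\bs\xi$ \citep[Lemma~1]{SRB2007}. By this formula the expression in braces equals $\int\cos(\bs\xi^\top\bo z)(1-\cos\bs\xi^\top\bs\mu)\,\nu(d\bs\xi)$. The integral of the absolute value is at most $t$, so Fubini's theorem gives
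\begin{equation}\label{eq:fourier}
d(\bs\mu)=\int(1-\cos\bs\xi^\top\bs\mu)\,\phi(\bs\xi)\,\nu(d\bs\xi),\qquad \phi(\bs\xi)=\{\E\cos(\bs\xi^\top\bo y_1/2)\}^2\ge0 .
\end{equation}
For integers $k\ge1$ we have $1-\cos kx\le k^2(1-\cos x)$, and hence $d(k\bs\mu)\le k^2d(\bs\mu)$. Given $s\ge t$, take $k=\lceil2s/t\rceil$, so that $2s\le kt\le3s$. By \eqref{eq:dlow},
\[
sH(s)\le\E(kt-r)_+\le d(k\bs\mu)\le k^2t\|\bo m(\bs\mu)\|\le(9s^2/t)\|\bo m(\bs\mu)\| .
\]
This proves (a).

(b) For every $\bo x\in\R^p$ and $s'>0$, the triangle inequality and symmetry give
\[
\IP(\|\bo x+\bo y_3\|\le2s')^2\le\IP(\|\bo y_3-\bo y_4\|\le4s')=H(2s').
\]
Conditioning on $\bo y_1,\bo y_2$, we obtain $\IP(\|\bo z_{1,2}\|\le s,\|\bo z_{1,3}\|\le s')\le H(s)H(2s')^{1/2}$. Now $h_t(\bo z)=t\int_t^\infty1\{r\le s\}s^{-2}ds$, and the joint probability is symmetric in $(s,s')$. Therefore
\[
V(h_t)\le2t^2\int_t^\infty\frac{H(s)}{s^2}\int_s^\infty\frac{H(2x)^{1/2}}{x^2}\,dx\,ds .
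\]
Inserting $H(s)\le\Lambda(t)s/t$ for $s\ge t$ gives the bound $8\sqrt2\,\Lambda(t)^{3/2}$. For the second claim, let $c=\E(r^{-4/3})$. Markov's inequality gives $H(2x)\le c(2x)^{4/3}$, so the inner integral is at most $3\cdot2^{2/3}c^{1/2}s^{-1/3}$. It remains to use $\int_0^\infty s^{-7/3}H(s)\,ds=3c/4$.

(c) By (B1) and dominated convergence, $\bo m(s\bs\mu)=s\bo A\bs\mu+o(s)$ as $s\downarrow0$. Thus $2d(s\bs\mu)/s^2\to\bs\mu^\top\bo A\bs\mu$, and Fatou's lemma in \eqref{eq:fourier} gives $\int(\bs\xi^\top\bs\mu)^2\phi\,d\nu\le\bs\mu^\top\bo A\bs\mu$. We may therefore differentiate $s\mapsto d(s\bs\mu)$ under the integral, and
\[
\bs\mu^\top\bo m(\bs\mu)=\int(\bs\xi^\top\bs\mu)\sin(\bs\xi^\top\bs\mu)\,\phi\,d\nu\le\bs\mu^\top\bo A\bs\mu .
\]
Finally, let $\bs\mu$ be a leading eigenvector of $\bo K$ of length $4/a_p$. The last display and \eqref{eq:dlow} give $16\{1-\lambda_{\max}(\bo K)\}/a_p\ge(2/a_p)\IP(r\le2/a_p)$.
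\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
For $j\ge0$, choose $t_j$ with $\Lambda(t_j)=2^j/\sqrt n$ if $2^j<\sqrt n$, and put $t_j=\infty$ otherwise. Lemmas~\ref{lem:osc} and~\ref{lem:sym}(b) give
\[
|\omega_n(t_j)|_2\le C2^{3j/4}n^{-3/8}.
\]
This also holds when $t_j=\infty$, because then $V(h_{t_j})=1\le(2^j/\sqrt n)^{3/2}$. By Lemma~\ref{lem:sym}(a) and \eqref{eq:gamma},
\[
\IP(\|\HL\|>t_j)\le\IP(\Gamma_n\ge2^j/9)\le C4^{-j}.
\]
Split the expectation according to the first $j$ with $\|\HL\|\le t_j$. The Cauchy-Schwarz inequality yields
\begin{equation}\label{eq:omega}
\E\,\omega_n(\|\HL\|)\le|\omega_n(t_0)|_2+\sum_{j\ge1}|\omega_n(t_j)|_2\,\IP(\|\HL\|>t_{j-1})^{1/2}\le Cn^{-3/8}\sum_{j\ge0}2^{-j/4}.
\end{equation}
The first claim now follows from \eqref{eq:basic}.

Suppose that $\E(w^{4/3})=O(1)$. Since $\E(w1\{w\ge1/2\})\ge1/2$, H\"older's inequality gives $H(2/a_p)=\IP(w\ge1/2)\ge c$ for some $c>0$ and all large $n$. Fix $\lambda\ge1$ and let $t=\lambda/(a_p\sqrt n)$. For large $n$ we have $\Lambda(t)\ge c\lambda/(2\sqrt n)$, so Lemma~\ref{lem:sym}(a) and \eqref{eq:gamma} give $\IP(\|\HL\|>t)\le C(c\lambda)^{-2}$. By Lemma~\ref{lem:sym}(b), $V(h_t)\le8\lambda^2\{\E(w^{4/3})\}^{3/2}/n$. As $\lambda$ is arbitrary, Lemma~\ref{lem:osc} shows that
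\begin{equation}\label{eq:omega2}
\omega_n(\|\HL\|)=O_{\IP}(n^{-1/2}).
\end{equation}
Together with \eqref{eq:basic}, this proves the second claim.
\end{proof}

\begin{lemma}\label{lem:ell}
Let $F$ be elliptical with $\pe\ge8$, let $t\ge0$ and $\rho=(r^2+t^2)^{1/2}$. For every unit vector $\bo e$,
\[
\E\{\rho^{-1}(\bo e^\top\bo u)^2\}\le C\pe^{-1}\E(\rho^{-1}).
\]
In particular, $\lambda_{\max}(\bo K)\le C/\pe$ if $a_p<\infty$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:ell}]
Normalize $\tr(\bs\Sigma)=1$. A sum of independent spherical vectors is spherical. Hence we may write $\bo z=\zeta\sqrt p\,\bs\Sigma^{1/2}\bs\theta$, where $\bs\theta$ is uniform on the unit sphere and independent of $\zeta>0$. Put $W=p\,\bs\theta^\top\bs\Sigma\bs\theta$, so that $\E(W)=1$ and $r^2=\zeta^2W$.

If $\bo g$ is a standard normal vector with direction $\bs\theta$, then $W=\E(\bo g^\top\bs\Sigma\bo g\mid\bs\theta)$. The eigenvalues $\lambda_j$ of $\bs\Sigma$ are at most $1/8$, so concavity gives $\log(1+2s\lambda_j)\ge8\lambda_j\log(1+s/4)$. By Jensen's inequality,
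\[
\E(W^{-3})\le\E\{(\bo g^\top\bs\Sigma\bo g)^{-3}\}=\frac12\int_0^\infty s^2\prod_j(1+2s\lambda_j)^{-1/2}ds\le\frac12\int_0^\infty\frac{s^2\,ds}{(1+s/4)^4}\le C .
\]

Let $\rho_0=(\zeta^2+t^2)^{1/2}$. Then $\min(1,W^{1/2})\le\rho/\rho_0\le(1+W)^{1/2}$, and Jensen's inequality gives $\E(\rho^{-1}\mid\zeta)\ge2^{-1/2}\rho_0^{-1}$. Moreover $(\bo e^\top\bo u)^2=T/W$, where $T=p(\bo e^\top\bs\Sigma^{1/2}\bs\theta)^2$ satisfies $\E(T^2)\le3(\bo e^\top\bs\Sigma\bo e)^2\le3\pe^{-2}$. By the Cauchy-Schwarz inequality,
\[
\E\{\rho^{-1}(\bo e^\top\bo u)^2\mid\zeta\}\le\rho_0^{-1}|T|_2\{1+\E(W^{-3})\}^{1/2}\le C\pe^{-1}\E(\rho^{-1}\mid\zeta).
\]
Take expectations. The last claim is the case $t=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ell}]
Let $t=\|\bs\mu\|$ and $\pe\ge8$. Take expectations in (B4) and apply Lemma~\ref{lem:ell} to both $\bo e$ and $\bo v$. With an absolute constant $C_0$, this gives
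\[
\big\|\bo m(\bs\mu)-\E\{\kappa_t(\bo z)\}\bo u(\bs\mu)\big\|\le C_0\pe^{-1}\E\{\kappa_t(\bo z)\}.
\]
Both sides vanish when $t=0$. If $\pe\ge p_0=\max(8,2C_0)$, it follows that $\E\{\kappa_t(\bo z)\}\le2\|\bo m(\bs\mu)\|$. For $t=\|\HL\|$ we have $\hat a\HL=\bo u(\HL)N^{-1}\sum_{i<j}\kappa_t(\bo z_{i,j})$. Therefore
\[
\big\|\hat a\sqrt n\,\HL-\sqrt n\,\bo q_n\big\|\le\omega_n(\|\HL\|)+2C_0\pe^{-1}\Gamma_n+\|\bo R_n\| .
\]
Both claims follow from \eqref{eq:gamma}, \eqref{eq:basic}, \eqref{eq:omega} and \eqref{eq:omega2}.
\end{proof}

\begin{lemma}\label{lem:q}
Under Assumption~\ref{as:sym}, $\IP(\sqrt n\|\bo q_n\|\ge1/2)\ge3/16$ for all $n\ge2$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:q}]
We use the sign-change form of the signed-rank statistic; see \citet{MO1995}. Replacing each $\bo y_i$ by $\epsilon_i\bo y_i$ does not change the distribution of the sample. Put $\bo a_{i,j}=\{\bo u(\bo y_i+\bo y_j)+\bo u(\bo y_i-\bo y_j)\}/2$ and $\bo a_i=\sum_{j\ne i}\bo a_{i,j}$. Then $\bo u(\epsilon_i\bo y_i+\epsilon_j\bo y_j)=\epsilon_i\bo a_{i,j}+\epsilon_j\bo a_{j,i}$, so $\sqrt n\,\bo q_n$ is distributed as $\bo S=\sqrt nN^{-1}\sum_i\epsilon_i\bo a_i$.

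Let $\bo x_1,\ldots,\bo x_{2n}$ be the points $\pm\bo y_i$, which are almost surely distinct. The cosines of the angles of a triangle, possibly a flat one, sum to at least one. Expanding the squares therefore gives
\[
2\sum_{i=1}^n\|2\bo a_i+\bo u(\bo y_i)\|^2=\sum_{k=1}^{2n}\Big\|\sum_{l\ne k}\bo u(\bo x_k-\bo x_l)\Big\|^2\ge2n(2n-1)+2\binom{2n}3\ge2n^3 .
\]
By Minkowski's inequality, $2(\sum_i\|\bo a_i\|^2)^{1/2}\ge n^{3/2}-n^{1/2}=2N/\sqrt n$. Conditionally on the sample we thus have $\E_\epsilon\|\bo S\|^2\ge1$. Also $\E_\epsilon\|\bo S\|^4\le3(\E_\epsilon\|\bo S\|^2)^2$. The Paley-Zygmund inequality gives the lower bound $(3/4)^2/3=3/16$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Fix $n$ and $p$. Let $\bo x_1,\ldots,\bo x_n$ be independent standard normal vectors. Independently of them, include each index in a set $I$ with probability $\eta$, and let $L=|I|$. Put $\bo y_i=s\bo x_i$ for $i\in I$ and $\bo y_i=\bo x_i$ otherwise. Let $\mathcal G$ be the $\sigma$-field generated by $I$ and the $\bo x_i$ with $i\notin I$. As $s\downarrow0$, almost surely
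\[
\bo q_n\to\bo q^{\rm out}+\bo q^{\rm in},\qquad \bo q^{\rm in}=N^{-1}\sum_{i<j,\ i,j\in I}\bo u(\bo x_i+\bo x_j),
\]
where $\bo q^{\rm out}$ is $\mathcal G$-measurable. Lemma~\ref{lem:q} and the portmanteau theorem give $\IP(\sqrt n\|\bo q^{\rm out}+\bo q^{\rm in}\|\ge1/2)\ge3/16$. By Chebyshev's inequality, $n\eta/2\le L\le2n\eta$ except on an event of probability at most $4/(n\eta)\le1/16$. For such $L$,
\[
\|\bo q^{\rm in}\|\le\binom L2\Big/N\le4\eta^2=0.16\,n^{-1/2}.
\]
Hence the event $E=\{n\eta/2\le L\le2n\eta,\ \sqrt n\|\bo q^{\rm out}\|\ge1/3\}$ belongs to $\mathcal G$ and has probability at least $1/8$.

On $E$, consider the data with $s=0$. Their Walsh averages are almost surely not collinear, so their HL-estimator $\hat{\bs\mu}_0$ is unique and $\mathcal G$-measurable. Exactly $\binom L2$ of these averages are zero. The origin can therefore be a minimizer only if $\|\bo q^{\rm out}\|\le\binom L2/N$, and this fails on $E$. Thus $\hat{\bs\mu}_0\ne\bo 0$. As $s\downarrow0$, the objective functions converge uniformly and their minimizers stay in a bounded set, so $\HL\to\hat{\bs\mu}_0$. If $\bs\Pi$ is the projection onto the orthogonal complement of $\hat{\bs\mu}_0$, then almost surely on $E$
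\begin{equation}\label{eq:limit}
\inf_a\|a\HL-\bo q_n\|\to\|\bs\Pi(\bo q^{\rm out}+\bo q^{\rm in})\| .
\end{equation}

Condition on $\mathcal G$ and work on $E$. By Lemma~\ref{lem:q} for a normal sample of size $L$, with probability at least $3/16$,
\[
\sqrt n\|\bo q^{\rm in}\|\ge\frac{\sqrt n\,L(L-1)}{2\sqrt L\,n(n-1)}\ge\frac14\Big(\frac Ln\Big)^{3/2}\ge\frac14\Big(\frac\eta2\Big)^{3/2}.
\]
The vector $\bo q^{\rm in}$ is spherical, so its direction $\bo e$ is uniform and independent of its length. Since $p\ge2$, we have $\|\bs\Pi\bo e\|^2\ge1/2$ with probability at least $1/2$. By the symmetry $\bo e\mapsto-\bo e$, this inequality and $\bo e^\top\bs\Pi\bo q^{\rm out}\ge0$ hold together with probability at least $1/4$. In that case $\|\bs\Pi(\bo q^{\rm out}+\bo q^{\rm in})\|\ge\|\bo q^{\rm in}\|/\sqrt2$.

Altogether, with probability at least $\frac18\cdot\frac3{16}\cdot\frac14>\frac1{200}$, the event $E$ occurs and $\sqrt n$ times the limit in \eqref{eq:limit} is at least $\eta^{3/2}/16>n^{-3/8}/200$. Both inequalities are strict, so Fatou's lemma gives the claim for all small $s$.
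\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lin}]
Choose $c>0$ with $\lambda_{\max}(\bo K)\le1-c$ for large $n$. Fix $\lambda\ge1$ and let $t=\lambda/(a_p\sqrt n)$, so that $t/r=\lambda w/\sqrt n$. By (B1),
\begin{equation}\label{eq:lin1}
\sup_{\|\bs\mu\|\le t}\sqrt n\|\bo m(\bs\mu)-\bo A\bs\mu\|\le C\lambda^2\ell_{1,n}.
\end{equation}
If $\|\bs\mu\|\ge t$ and $\bo v=\bo u(\bs\mu)$, then convexity of $d$ gives
\[
\sqrt n\|\bo m(\bs\mu)\|\ge\sqrt n\,\bo v^\top\bo m(t\bo v)\ge c\lambda-C\lambda^2\ell_{1,n}.
\]
Since $\ell_{1,n}\to0$, \eqref{eq:gamma} yields $\limsup_n\IP(\|\HL\|>t)\le C(c\lambda)^{-2}$. This proves $a_p\sqrt n\|\HL\|=O_{\IP}(1)$.

Next, $V(h_t)\le\lambda^2\E\min(1,w^2/n)\le\lambda^2\ell_{1,n}/\sqrt n$, and
\[
\ell_{1,n}\ge\frac{\E(w1\{w\ge1/2\})}{2\sqrt n}\ge\frac1{4\sqrt n}.
\]
Hence $\sigma_n(h_t)\le C\lambda\ell_{1,n}$. Lemma~\ref{lem:osc} and \eqref{eq:basic} give $\|\bo R_n\|=O_{\IP}(\ell_{1,n})$, and the representation follows from \eqref{eq:lin1}. For the last claim, note that $\ell_{1,n}\le n^{-(k-1)/2}\E(w^k)$ for $1<k\le2$.
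\end{proof}

\begin{proof}[Proof of Theorem \ref{th:iff}]
Put $\hat{\bs\theta}=a_p\sqrt n\,\HL$. By (B2), the right side of \eqref{eq:lin1} may be replaced under symmetry by $C\lambda^3\ell_{2,n}$. So if $\|\hat{\bs\theta}\|=O_{\IP}(1)$, then Theorem~\ref{th:main} gives
\[
(\bo I_p-\bo K)\hat{\bs\theta}=\sqrt n\,\bo q_n+O_{\IP}(\ell_{2,n}+n^{-3/8}).
\]
Subtracting $(\bo I_p-\bo K)\sqrt n\,\bo q_n$ and using \eqref{eq:hoeff}, we obtain in this case
\begin{equation}\label{eq:key}
(\bo I_p-\bo K)\bs\Delta_n=2\bo T_n+O_{\IP}(\ell_{2,n}+n^{-3/8}),\qquad \bo T_n=n^{-1/2}\sum_{i=1}^n\bo K\tilde{\bo u}(\bo y_i).
\end{equation}
The summands of $\bo T_n$ are centered and have norm at most one. Hence $\E\|\bo T_n\|^2=\tau_n^2$ and $\E\|\bo T_n\|^4\le3\tau_n^4+\tau_n^2/n$.

Suppose first that $\ell_{2,n}+\tau_n=O(\delta_n)$. Then \eqref{eq:lind} holds, and Theorem~\ref{th:lin} gives $\|\hat{\bs\theta}\|=O_{\IP}(1)$. By Assumption~\ref{as:lin}(b), the operator norm of $(\bo I_p-\bo K)^{-1}$ is eventually bounded. Thus \eqref{eq:key} gives $\|\bs\Delta_n\|=O_{\IP}(\delta_n)$.

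Conversely, suppose that $\|\bs\Delta_n\|=O_{\IP}(\delta_n)$. Then $\|\hat{\bs\theta}\|=O_{\IP}(1)$ by \eqref{eq:var}, and $\IP(\|\hat{\bs\theta}\|\ge1/4)\ge1/8$ for large $n$ by Lemma~\ref{lem:q}. Let $\bs\mu=t\bo v$ be deterministic, and use the notation of Lemma~\ref{lem:point}. We have $\E(b)=a_pt$, and Lemma~\ref{lem:sym}(c) gives
\[
\E(b\gamma^2)=a_pt-t\,\bo v^\top\bo A\bo v\le a_pt-\bo v^\top\bo m(\bs\mu).
\]
Taking expectations in (B3), we find
\[
\E\{b\min(1,b^2)\}\le5\{a_pt-\bo v^\top\bo m(\bs\mu)\}\le5\|a_p\bs\mu-\bo m(\bs\mu)\| .
\]
If $a_p\sqrt n\,t\ge1/4$, the left side is at least $\ell_{2,n}/(64\sqrt n)$. Evaluating at $\bs\mu=\HL$ shows that, for large $n$,
\[
\IP\big(\ell_{2,n}\le320\|\bs\Delta_n-\bo R_n\|\big)\ge1/8 .
\]
Since $\|\bs\Delta_n-\bo R_n\|=O_{\IP}(\delta_n)$ and $\ell_{2,n}$ is deterministic, $\ell_{2,n}=O(\delta_n)$. Now \eqref{eq:key} gives $\|\bo T_n\|=O_{\IP}(\delta_n)$. If $\tau_n^2\ge1/n$, the Paley-Zygmund inequality gives $\IP(\|\bo T_n\|\ge\tau_n/2)\ge9/64$. Otherwise $\tau_n\le\delta_n$. It follows that $\tau_n=O(\delta_n)$.

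The last statement of the theorem follows because a sequence is $o_{\IP}(1)$ exactly when it is $O_{\IP}(\delta_n)$ for some $\delta_n\to0$ with $\delta_n\ge n^{-3/8}$.
\end{proof}

\end{document}
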